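# THE PRICE OF REPEATING A DECISION RULE: REGRET AGAINST STATIONARY POLICIES IN TABULAR EPISODIC MDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The regret guarantee of TrustMix compares a learner with the best stationary policy, and its transition term carries a factor $\sqrt S$ beyond the usual tabular rate. A learner free to adopt a new decision rule at each of the $H$ steps avoids this factor. We determine how much of that freedom is needed. Suppose rewards are known and lie in $[-1,1]$, and the learner must repeat its previous rule at $m$ steps of its choice in every episode, where $2\le m\le H-1$. For $S\ge400$ states, $A\ge2$ actions and $K\ge H^2S^3A$ episodes, the minimax regret against the best stationary policy is
$$\sqrt{KS\min\{A^m,\,SA\}},$$
up to logarithms and a factor $H$ in either direction. The factor $\sqrt S$ also persists under TrustMix's holding assumption when polylogarithmically many scheduled changes are allowed, provided $S$, $H$ and $K$ are in a suitable range. In contrast, one change per episode achieves regret $\widetilde O(H\sqrt{SAK}+H^2S^3A)$ if the new rule may be selected after seeing the current state. The upper bounds ignore computation.

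## 1 INTRODUCTION

Agents in episodic tasks often act without consulting a clock (Pardo et al., 2018). TrustMix (Anonymous, 2026) has a particular reason to do so. Running one stationary mapping per episode, in an MDP where every state has a holding probability, makes local rewards identifiable from aggregate labels. Its regret is accordingly measured against the best stationary mapping. If $R=Hr_{\max}$ denotes the return scale, transition learning contributes $\widetilde O(\sqrt H\,RS\sqrt{AK})$ to the leading term of its Theorem 1.

Unrestricted learners with known rewards do better. They achieve $\widetilde O(R\sqrt{SAK})$ plus lower-order terms, even against the best stage-dependent policy (Zhang et al., 2021; Zhou et al., 2026). This suggests a compromise: keep the stationary benchmark, but let the learner change its rule a limited number of times per episode. How many changes remove the extra $\sqrt S$?

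Existing lower bounds do not answer this. Bandit embeddings give $\Omega(R\sqrt{SAK})$ (Auer et al., 2002; Domingues et al., 2021), which to our knowledge is the strongest published bound for this benchmark. Chen (2026) encodes information in the remaining time to gain an iterated-logarithmic factor against the stage-dependent benchmark. Jin et al. (2020) obtain a quadratic dependence on $S$ in sample complexity, but their learner must prepare for every reward function. Jia et al. (2023) study restricted benchmarks when the state space is arbitrarily large. The obstacle here is that the learner's class is much larger than the benchmark's. Any fixed advantage from its extra freedom eventually makes regret negative, so a hard instance must deny it such an advantage.

We make three contributions. First, for known rewards and large $K$, we determine the minimax dependence on $S$, $A$, $K$ and the number $m\ge2$ of repeated rules, up to logarithms and powers of $H$. About $\log_A S$ repeats already cost the full factor $\sqrt S$. Second, we transfer the lower bound to long-horizon MDPs with a holding probability. There, at most $\sqrt H$ and logarithms can be removed from TrustMix's transition term, even with polylogarithmically many scheduled changes. Third, we show that with known rewards a single state-dependent change restores the leading term $R\sqrt{SAK}$.

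## 2 PROBLEM SETUP

An MDP has $S$ states, $A\ge2$ actions, an unknown time-homogeneous kernel $P$, a known initial distribution $\mu_0$, and rewards $|r(s,a)|\le r_{\max}$. An episode has steps $0,\dots,H-1$, and all its transitions are observed. Write $J(\pi)$ for the expected return and $R=Hr_{\max}$.

We give the learner the reward function. Our lower bounds therefore also hold under aggregate feedback, even with a surrogate that is known to be exact.

**Schedules.** A *decision rule* maps states to distributions over actions. A *schedule* is a sequence $\pi=(\pi_0,\dots,\pi_{H-1})$ of rules. It has a *repeat* at $t$ if $\pi_t=\pi_{t+1}$, and a *change* at $t$ otherwise. Let $\Pi_m$ be the set of schedules with at least $m$ repeats. Every $\Pi_m$ contains the class $\Pi_{\rm stat}$ of deterministic stationary mappings.

**One-switch policies.** A policy in $\Pi_{\rm sw}$ follows some $f\in\Pi_{\rm stat}$ before a preset step $t\ge0$. It then selects a mapping in $\Pi_{\rm stat}$ as a function of $s_t$ and follows it to the end.

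**Regret.** Before episode $k$, the learner chooses a policy $\pi^k$ using past data and its own randomness. With $f^\star\in\arg\max_{f\in\Pi_{\rm stat}}J(f)$, define
$$\mathrm{Reg}_{\rm stat}(K)=\sum_{k=1}^K\big[J(f^\star)-J(\pi^k)\big].$$
Put
$$d_m=S\min\{A^m,SA\},\qquad \iota=2\log(5SAHK).$$
The letters $c,C$ denote positive universal constants whose values may change between occurrences.

## 3 METHOD

### 3.1 Hard Instances

Fix $S\ge400$, $2\le m\le H-1$ and a bias $\varepsilon\in(0,1]$. Set
$$n=\lfloor S/200\rfloor,\quad M=\min\{A^m,nA\},\quad D=\min\{m,\,1+\lceil\log_A n\rceil\},\quad q=\frac1{8H^2}.$$
Then $2\le D\le n$ and $4\le M\le A^D$. The instance hides $M$ systems of parity equations in its transitions, and exactly one system is satisfiable.

**Equations and gates.** There are $n$ sign variables and $24n$ equations. Equation $e$ has two *slots*, holding variable indices $i(e,1)$ and $i(e,2)$. For right-hand sides $y\in\{\pm1\}^{24n}$, define
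$$\mathrm{val}(y)=\max_{v\in\{\pm1\}^n}\frac1{24n}\sum_e y_e\,v_{i(e,1)}v_{i(e,2)}.$$
A *gate* is a state $x=(e,u_1,u_2)$ with $u_1,u_2\in\{\pm1\}$. It *agrees* with $v$ if $u_b=v_{i(e,b)}$ for both $b$, and otherwise *contradicts* $v$. Define a distribution on the $96n$ gates by
$$P_y(e,u_1,u_2)=\frac{1+\varepsilon y_eu_1u_2}{96n}.\tag{1}$$
Indexing vertices by local assignments follows Feige et al. (1996). Littman (1994) embedded satisfiability in memoryless control to prove computational hardness.

A gate has two actions. *Close* leads to an absorbing sink. *Open* leads to the gate's own partner state, which leads back to the gate. In units of $r_{\max}/2$, the rewards are as follows, and all other rewards are zero.

| | open | partner | close |
|---|---|---|---|
| $H-D$ odd | $1-1/H$ | $-1$ | $0$ |
| $H-D$ even | $-1-1/H$ | $1$ | $-1$ |

**Customers.** With probability $q$ the episode is a *customer* and starts at the root of a deterministic tree. Level $h\in\{0,\dots,D-1\}$ has $\lceil M/A^{D-h}\rceil$ nodes, all reachable. As in Domingues et al. (2021), the $M$ leaf–action pairs serve as *arms*. Arm $a$ has next-state distribution $P_{y^a}$, so a customer reaches a gate at time $D$.

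**Auditors.** Otherwise the episode is an *auditor*. It follows a path of $D-2$ states, and its state at time $D-2$ is drawn from the following *dispatch* distribution.

- With probability $1/H$, choose a uniform slot and enter the *audit state* of the variable in that slot.
- Otherwise enter a waiting state. This leads to a second waiting state, whose successor is again drawn from the dispatch distribution.

At the audit state of variable $i$, the action declares a sign $v_i$. The environment picks a uniform slot $(e,b)$ among those holding $i$. It then moves to the gate of $e$ with $u_b=-v_i$ and a uniform other sign.

Surplus actions duplicate existing ones. The construction uses at most $3n$ tree states, $n$ path states, $n$ audit states, $192n$ gates and partners, and three other states. We pad it to $S$ states with unreachable absorbing states.

The intuition is that a customer profits only if its gate is open at every visit, while an auditor loses whenever it passes through an open gate. The two arrive at opposite parities. One repeat at or after time $D-1$ exposes every profitable gate to an audit.

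### 3.2 Learners

Normalize $R=1$. For a state–action pair $j$, let $N_k(j)$ count its visits before episode $k$, and let $\widehat P_j$ be its empirical transition law, chosen arbitrarily if $j$ is unvisited. Put $n_j=\max\{1,N_k(j)\}$ and $\alpha_j=3\sqrt{\iota/n_j}$. We use a monotone bonus of the kind introduced by Zhang et al. (2021):
$$b_j(V)=\max\{\alpha_j\,\mathrm{sd}_{\widehat P_j}(V),\,2\alpha_j^2\},\qquad
\mathcal B_h(j,V)=\min\Big\{\tfrac{H-h}{H},\ r(j)+\widehat P_jV+b_j(V)\Big\}.$$
For a deterministic, possibly history-dependent policy $\pi$ and a history $\xi=(s_0,\dots,s_h)$, set
$$U_H^\pi=0,\qquad U^\pi_h(\xi)=\mathcal B_h\big((s_h,\pi(\xi)),\,U^\pi_{h+1}(\xi,\cdot)\big),\qquad \widehat J(\pi)=\mathbb E_{\mu_0}U_0^\pi .$$

**Learner with $m$ repeats.** If $A^m>SA$, play a maximizer of $\widehat J$ over $\Pi_{\rm stat}$. Otherwise compute
$$\bar U_H=0,\qquad \bar Q_h(j)=\mathcal B_h(j,\bar U_{h+1}),\qquad \bar U_h(s)=\max_a\bar Q_h(s,a).$$
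Draw $f_k\in\Pi_{\rm stat}$ by exponential weights, as specified in Appendix B.3. Use $f_k$ at steps $0,\dots,m$, and act greedily for $\bar Q_h$ afterwards.

**One-switch learner.** Let $f_k$ and $\pi^+_k$ maximize $\widehat J$ over $\Pi_{\rm stat}$ and $\Pi_{\rm sw}$, respectively. Play $\pi_k^+$ if
$$\widehat J(\pi_k^+)\ge\widehat J(f_k)+\frac1{SH},\tag{2}$$
and play $f_k$ otherwise.

## 4 THEORETICAL ANALYSIS

Theorems 1 and 2 price repeats in general MDPs. Theorem 3 adds the holding assumption, and Theorem 4 treats a state-dependent change. Appendix A proves the lower bounds and Appendix B the upper bounds.

**Theorem 1 (Lower bound for schedules).** *Let $S\ge400$, $2\le m\le H-1$ and $K\ge H^2d_m$. For every learner that plays schedules in $\Pi_m$, there is an MDP on which*
$$\mathbb E\,\mathrm{Reg}_{\rm stat}(K)\ge c\,\frac{r_{\max}}{H}\sqrt{d_mK}.$$

**Theorem 2 (Upper bound for schedules).** *Let $1\le m\le H-1$. With known rewards, the first learner of Section 3.2 plays schedules in $\Pi_m$ and satisfies, on every MDP,*
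$$\mathbb E\,\mathrm{Reg}_{\rm stat}(K)\le CR\big(\iota\sqrt{d_mK}+\iota^2S^2A\big).$$

**Interpretation.** For $K\ge H^2S^3A$ the two bounds agree up to $O(H^2\iota^2)$. One repeat is free, since $d_1=SA$. Each further repeat multiplies $d_m$ by $A$, until it reaches $S^2A$. In particular, a learner that changes its rule at all but $1+\lceil\log_AS\rceil$ steps has the same dependence on $S$ and $A$ as one that never changes it. When $H$ is polylogarithmic in $S$, the characterization is tight up to logarithms.

**Assumption 1 (Holding).** *$P(s\mid s,a)\ge p$ for all $(s,a)$, where $p\in(0,1)$.*

**Theorem 3 (Lower bound under holding).** *Let $B\ge0$ be an integer, $p\in(0,1)$, and $H_0=B+\lceil\log_AS\rceil+2$. Suppose*
$$K\ge H_0^2S^2A,\qquad S\ge CH_0\log K,\qquad (1-p)H\ge CH_0^2\log K.$$
*For every learner whose schedules have at most $B$ changes, there is an MDP satisfying Assumption 1 on which*
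$$\mathbb E\,\mathrm{Reg}_{\rm stat}(K)\ge c\,\frac{R\,S\sqrt{AK}}{H_0^3\log K}.$$

**Interpretation.** With noiseless labels, these instances meet the environmental assumptions of TrustMix's Theorem 1. A guarantee holding with probability $1-1/K$ implies the same guarantee in expectation up to $2R$. In the stated range, its transition term can therefore be improved by at most $\sqrt H$ and logarithms. Exact reward surrogates, unlimited computation and polylogarithmically many scheduled changes do not alter this conclusion. Theorem 2 with $m=H-1$ attains the $\sqrt H$ improvement when rewards are known.

**Theorem 4 (One state-dependent change).** *With known rewards, the one-switch learner satisfies, on every MDP,*
$$\mathbb E\,\mathrm{Reg}_{\rm stat}(K)\le CR\big(\iota\sqrt{SAK}+\iota^2HS^3A\big).$$

**Interpretation.** The leading term matches the classical bandit lower bound up to a logarithm. If switching offers a noticeable gain, that gain pays for the larger estimation error. If it does not, the values of good stationary policies stay close to the single function $\max_fV_h^f$ along their trajectories, and estimating one function costs no factor $\sqrt S$. Selecting the best base policy at the current state goes back to policy switching (Chang et al., 2004). The statistical effect resembles the star algorithm of Audibert (2007), in which combining two predictors improves on every rule that selects one.

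## 5 LIMITATIONS

The upper bounds assume known rewards and search exponentially large policy classes. They do not address the cost of learning rewards from aggregate labels. Theorems 1 and 2 leave a gap of $H^2$, and the instances of Theorem 1 have no holding probability. Under holding, we do not determine the optimal dependence on $B$, nor the rate when $K$ exceeds the range of Theorem 3. The additive term in Theorem 4 may be improvable.

## 6 CONCLUSION

In general tabular MDPs, competing with a stationary policy at the usual dependence on $S$ requires a schedule that changes at almost every step. The extra $\sqrt S$ in TrustMix's guarantee also survives a moderate number of scheduled changes under its own holding assumption. With known rewards, one change informed by the current state removes that factor from the leading term.

## A PROOFS OF THE LOWER BOUNDS

We put a prior on the instances of Section 3.1. Draw the indices $i(e,b)$ independently and uniformly from $[n]$, and reveal them to the learner. Draw $I\in[M]$ and $z\in\{\pm1\}^n$ uniformly, and set $y^I_e=z_{i(e,1)}z_{i(e,2)}$. For each $a\ne I$, independently draw $y^a$ uniformly conditioned on $\mathrm{val}(y^a)\le1/2$.

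For any fixed indices and uniform $y$, Hoeffding's inequality and a union bound give
$$\Pr(\mathrm{val}(y)>1/2)\le2^ne^{-3n}\le1/8,\tag{3}$$
so the conditioning is well defined. The learner knows every transition law except those of the arms.

### A.1 Schedules gain nothing over stationary policies

**Lemma 1.** *Measure rewards in units of $r_{\max}/2$. There are policy-independent numbers $J_0$ and $g\in[1/2,1]$ such that every $\pi\in\Pi_m$ satisfies*
$$J(\pi)\le J_0+\frac{qg}4\big(1+\varepsilon\,\mathbb E_a\mathrm{val}(y^a)\big),$$
*where $a$ is the arm taken by a customer under $\pi$. Some $f\in\Pi_{\rm stat}$ has $J(f)=J_0+qg(1+\varepsilon)/4$.*

*Proof.* Consider a trajectory that first reaches a gate at time $t\le H-1$. In both rows of the reward table, its return is
$$r_{\rm close}-\frac{\#\{\text{open actions}\}}H+\mathbf 1\{t\equiv D \ (\mathrm{mod}\ 2)\text{ and it never closes}\}.\tag{4}$$
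Indeed, an open action followed by the partner step pays $-1/H$ in total. In the first row, a trajectory that never closes takes its last step at the gate exactly when $t\equiv D$. In the second row it does so exactly when $t\not\equiv D$.

The probability of reaching a gate by time $H-1$ does not depend on the policy. Let $J_0$ be that probability times $r_{\rm close}$, and put $g=1-\lceil(H-D)/2\rceil/H\in[1/2,1]$. Beyond $r_{\rm close}$, a customer earns $g$ if it never closes and at most zero otherwise. An auditor reaches its gate at a time congruent to $D-1$ modulo 2, so it only pays $1/H$ per open action.

Since $\pi$ has at least $m\ge D$ repeats, it has one at some $t\ge D-1$. Let $o(x)$ be the probability that the common rule $\pi_t=\pi_{t+1}$ opens gate $x$. One of $t,t+1$, call it $t^\circ$, is congruent to $D-1$. The other is at least $D$ and congruent to $D$. Hence a customer at $x$ never closes with probability at most $o(x)$. Customers contribute at most
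$$qg\,\mathbb E_a\sum_xP_{y^a}(x)\,o(x)\tag{5}$$
to $J(\pi)-J_0$.

The episode is an auditor that first reaches a gate at time $t^\circ$ with probability
$$(1-q)\,\frac1H\Big(1-\frac1H\Big)^{(t^\circ-D+1)/2}\ge\frac1{4H}.$$
Draw the declarations $v_1,\dots,v_n$ in advance from the rule $\pi_{t^\circ-1}$. The slot that this auditor checks is uniform among all $48n$ slots. Given $v$, it therefore reaches each gate contradicting $v$ with probability at least $1/(96n)$. Auditors contribute at most
$$-\frac1{4H^2}\,\mathbb E_v\sum_{x\text{ contradicts }v}\frac{o(x)}{96n}.\tag{6}$$

By (1) and the choice of $q$, we have $qgP_{y^a}(x)\le1/(4H^2\cdot96n)$. Adding (5) and (6), the contradicting gates make a nonpositive contribution. Thus
$$J(\pi)-J_0\le qg\,\mathbb E_{a,v}\sum_{x\text{ agrees with }v}P_{y^a}(x)\le\frac{qg}4\big(1+\varepsilon\,\mathbb E_a\mathrm{val}(y^a)\big).$$

For the last claim, let $f$ select arm $I$, declare $z$, and open exactly the gates that agree with $z$. Auditors meet only closed gates, and a customer meets an open gate with probability $(1+\varepsilon)/4$. ∎

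### A.2 The satisfiable system is hard to find

**Lemma 2.** *Suppose a procedure samples arms adaptively and, whatever the vectors $y^a$, draws at most $\kappa$ samples in expectation. If $\kappa\varepsilon^2\le nM/160$, its guess $\widehat I$ satisfies $\Pr(\widehat I=I)\le5/8$ under the prior.*

*Proof.* Let $T=\lfloor8\kappa/M\rfloor$, so that $T\varepsilon^2\le n/20$.

*One arm.* We compare the joint law of the indices and $T$ samples from $P_y$ when $y$ is planted and when $y$ is uniform. We use the second-moment method for planted partitions (Mossel et al., 2015).

A sample is equivalent to a uniform equation $e$, a sign $u_1u_2$ of mean $\varepsilon y_e$, and an independent fair sign. Condition on the indices and on the sequence of sampled equations. These are independent and have the same law in both cases. Let $T_e$ count the samples of $e$, and let $W_e^\pm$ be the likelihood of their signs given $y_e=\pm1$. The likelihood ratio of planted to uniform is
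$$\Lambda=\mathbb E_z\prod_e\big(1+z_{i(e,1)}z_{i(e,2)}\psi_e\big),\qquad\psi_e=\frac{W_e^+-W_e^-}{W_e^++W_e^-}.$$
Under the uniform law the $\psi_e$ are independent with mean zero. Summing over sign sequences of positive probability and applying Cauchy–Schwarz gives
$$\mathbb E\psi_e^2=1-\sum\frac{2W_e^+W_e^-}{W_e^++W_e^-}\le1-\Big(\sum\sqrt{W_e^+W_e^-}\Big)^2=1-(1-\varepsilon^2)^{T_e}\le T_e\varepsilon^2.$$

Let $\zeta$ be the coordinatewise product of two independent copies of $z$, and let $\bar\zeta$ be the mean of its coordinates. The conditional second moment of $\Lambda$ is $\mathbb E_\zeta\prod_e(1+\zeta_{i(e,1)}\zeta_{i(e,2)}\mathbb E\psi_e^2)$. Averaging over the indices replaces each $\zeta_{i(e,1)}\zeta_{i(e,2)}$ by $\bar\zeta^2$. With $G$ standard normal,
$$\mathbb E\Lambda^2\le\mathbb E\,e^{T\varepsilon^2\bar\zeta^2}=\mathbb E\,e^{\sqrt{2T}\,\varepsilon G\bar\zeta}\le\mathbb E\,e^{T\varepsilon^2G^2/n}\le0.9^{-1/2}<1+\tfrac1{16}.$$
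The total variation distance is at most $\frac12\sqrt{\mathbb E\Lambda^2-1}\le1/8$. By (3), it is at most $1/4$ when the uniform law is replaced by the conditioned one.

*Many arms.* Let $Q_a$ be the law given $I=a$, and let $Q_0$ be the law when every arm is drawn from the conditioned distribution. Draw each arm's samples in advance. Let $E_a$ be the event that the procedure requests more than $T$ samples of arm $a$ or outputs $a$.

This event depends on arm $a$ only through its first $T$ samples. Given the indices, the other arms are independent of arm $a$ and have the same law under $Q_a$ and $Q_0$. Hence $Q_a(E_a)\le Q_0(E_a)+1/4$. By Markov's inequality,
$$\Pr(\widehat I=I)\le\frac1M\sum_aQ_a(E_a)\le\frac{\kappa}{M(T+1)}+\frac1M+\frac14\le\frac58.\qquad∎$$

### A.3 Proof of Theorem 1

Take $\kappa=qK$ and
$$\varepsilon^2=\frac{nM}{160qK}=\frac{nMH^2}{20K},$$
which is at most one because $K\ge H^2d_m$.

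Fix $k\le K$. The first $k-1$ episodes can be simulated with one arm sample per customer, hence with at most $\kappa$ samples in expectation. Let $\widehat I$ be the arm reached by simulating $\pi^k$ in the known tree. Lemmas 1 and 2 give
$$\mathbb E\big[J(f^\star)-J(\pi^k)\big]\ge\frac{r_{\max}}2\cdot\frac{qg\varepsilon}8\,\Pr(\widehat I\ne I)\ge\frac{3r_{\max}q\varepsilon}{256}.$$
Summing over $k$ yields $c\,r_{\max}\sqrt{nMK}/H$. Since $n\ge S/400$, we have $nM\ge d_m/400^2$. Some instance has regret at least the prior average. ∎

### A.4 Proof of Theorem 3

Let $\ell=\lceil C_1H_0\log K\rceil$ for a large universal constant $C_1$, and put
$$S_0=\Big\lfloor\frac S{8\ell}\Big\rfloor,\qquad\theta=\frac{2\ell H_0-\ell/2}{H}.$$
If the constant in the hypotheses is large enough, then $S_0\ge400$ and $\theta\le1-p$. As *base* MDPs, take the instances above with $S_0$ states, horizon $H_0$, and $m=H_0-1-B=1+\lceil\log_AS\rceil$. For these, $d_m=S_0^2A$, and the hypotheses of Theorem 1 hold.

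**Slowing the base MDP.** Base rewards take at most four values. For each value $\rho$ and base state $s'$, add a chain of $2\ell-1$ states leading to $s'$. Its first $\ell$ states pay $\rho$. All other states, including the base states, now pay zero.

Every state holds with probability $1-\theta$, whatever the action, and otherwise *advances*. A chain state advances along its chain. A base state $s$, under action $a$, advances to the start of the chain for $(r(s,a),s')$, where $s'$ is drawn from the base kernel. This uses at most $8\ell S_0\le S$ states. After padding with absorbing states, Assumption 1 holds.

**Comparing returns.** Extend a schedule $\pi$ beyond step $H-1$ by repeating its last rule. Draw all holding coins in advance. They determine the step $\tau_t$ at which the $t$-th base transition is made. Given the coins, the base trajectory follows
$$\pi^\tau=(\pi_{\tau_0},\dots,\pi_{\tau_{H_0-1}}).$$
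This is a subsequence of the extended schedule, so it has at most $B$ changes. It equals $\pi$ when $\pi$ is stationary.

Let $\rho_t$ be the $t$-th base reward, and let $T_t$ be the time subsequently spent in the $\ell$ paying states. Then $T_t$ is independent of $\rho_t$ and has mean $\ell/\theta$, so
$$\mathbb E\sum_{t<H_0}\rho_tT_t=\frac\ell\theta\,\mathbb E_\tau J_{\rm base}(\pi^\tau).$$
Let $X\sim\mathrm{Bin}(H,\theta)$ count the advances during the episode. If $2\ell H_0-\ell<X<2\ell H_0$, the episode completes exactly $H_0$ paying stretches and begins no other. Its return is then $\sum_{t<H_0}\rho_tT_t$. By the Chernoff bound, this fails with probability at most $\delta=2e^{-\ell/(24H_0)}$.

The sum $\sum_{t<H_0}T_t$ of independent geometric variables has mean at most $H$ and second moment at most $2H^2$. Cauchy–Schwarz on the failure event gives
$$\Big|J(\pi)-\frac\ell\theta\,\mathbb E_\tau J_{\rm base}(\pi^\tau)\Big|\le3R\sqrt\delta.\tag{7}$$

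**Reduction.** A learner for the slowed MDP yields a learner for the base MDP. It draws the coins, plays $\pi^\tau$, and fills in the slowed trajectory, drawing the actions that have no effect from $\pi$. Any base transitions needed beyond the base horizon can be simulated, since they do not involve arms.

By Appendix A.3, (7), and $\ell/\theta\ge H/(2H_0)$, the prior-average regret in the slowed MDP is at least
$$c\,\frac{RS_0\sqrt{AK}}{H_0^2}-6KR\sqrt\delta.$$
Since $K\ge H_0^2$ and $\delta\le2K^{-C_1/24}$, the second term is at most half the first when $C_1$ is large. Finally, $S_0\ge S/(16\ell)$. ∎

## B PROOFS OF THE UPPER BOUNDS

We keep $R=1$. Write $V_h^\pi$ for true values, $V_h^\star$ for the optimal values over all schedules, and $\bar V_h(s)=\max_{f\in\Pi_{\rm stat}}V_h^f(s)$. Fix a best one-switch policy $\pi^{\rm sw}$.

### B.1 Concentration and optimism

Let $\mathcal Y\subset[-1,1]^S$ consist of the zero vector, the state indicators, and, for $1\le h\le H$, the vectors $V_h^\star$, $V_h^{f^\star}$, $\bar V_h$ and $V_h^{\pi^{\rm sw}}(\xi,\cdot)$. There are at most $S+1$ vectors of the last kind for each $h$. Thus $\mathcal Y$ is nonrandom and $|\mathcal Y|\le7HS$.

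We use Theorem 1 of Audibert et al. (2009). For $N$ i.i.d. variables in an interval of length $b$, with probability at least $1-3e^{-\iota}$, the empirical mean is within $\sqrt{2\widehat v\iota/N}+3b\iota/N$ of the true mean. Here $\widehat v$ is the variance of the empirical distribution.

Apply this to every pair, every sample size up to $HK$, and every vector in $\mathcal Y$. With probability at least $1-1/K$, the following event $\mathcal E_k$ holds before episode $k$:
$$|(\widehat P_j-P_j)Y|\le b_j(Y),\qquad\big\|\sqrt{\widehat P_j}-\sqrt{P_j}\big\|_2\le\alpha_j\sqrt S\qquad\text{for all }j\text{ and }Y\in\mathcal Y.\tag{8}$$
To obtain the second inequality, let $x=|\widehat P_j(s)^{1/2}-P_j(s)^{1/2}|$. The bound for the indicator of $s$ gives $x^2\le x\sqrt{2\iota/n_j}+3\iota/n_j$, hence $x\le\alpha_j$. Both inequalities in (8) are trivial at unvisited pairs. Episodes in which $\mathcal E_k$ fails contribute $O(1)$ in expectation to each sum below.

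The map $V\mapsto\widehat P_jV+b_j(V)$ is nondecreasing on $[-1,1]^S$. Where $\mathrm{sd}_{\widehat P_j}(V)\le2\alpha_j$, the bonus is constant. Elsewhere the derivative in $V(s)$ is
$$\widehat P_j(s)\Big[1+\alpha_j\frac{V(s)-\widehat P_jV}{\mathrm{sd}_{\widehat P_j}(V)}\Big]\ge0.$$
Backward induction using (8) therefore gives, on $\mathcal E_k$,
$$\widehat J(f^\star)\ge J(f^\star),\qquad\widehat J(\pi^{\rm sw})\ge J(\pi^{\rm sw}),\qquad\bar Q_h\ge r+PV_{h+1}^\star.\tag{9}$$

### B.2 The error of an optimistic evaluation

Fix the data before episode $k$ and a deterministic policy $\pi$. Let $j_h$ be its pair at step $h$. Write $\mathrm{Var}_h$ and $\mathrm{sd}_h$ for the variance and standard deviation under $P_{j_h}$, and define
$$w(\pi)=\mathbb E_\pi\min\Big\{1,\sum_{h<H}\frac1{n_{j_h}}\Big\},\qquad e_t(\pi)=\mathbb E_\pi[U_t^\pi-V_t^\pi].$$

We need two variance facts. First, $\mathbb E_\pi\sum_h\mathrm{Var}_h(V^\pi_{h+1})\le1$, because this sum is at most the variance of the return. Second, let $F_h$ be functions of the history with $|F_h|\le2$ and $F_H=0$, and let $\tau\in[t,H]$ be a stopping time. Then
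$$\mathbb E_\pi\sum_{t\le h<\tau}\mathrm{Var}_h(F_{h+1})\le4\Pr(\tau<H)+4\,\mathbb E_\pi\sum_{t\le h<\tau}|F_h-P_{j_h}F_{h+1}|.\tag{10}$$
This follows by telescoping $\mathrm{Var}_h(F_{h+1})\le P_{j_h}F_{h+1}^2-F_h^2+4|F_h-P_{j_h}F_{h+1}|$.

**Lemma 3.** *On $\mathcal E_k$, for every deterministic $\pi$, every $t$ and every $Y_1,\dots,Y_H\in\mathcal Y$,*
$$e_t(\pi)\le C\Big(\sqrt{\iota w(1+S\mathcal V_t)}+S\iota w\Big),$$
*where $w=w(\pi)$ and $\mathcal V_t=\mathbb E_\pi\sum_{h=t}^{H-1}\mathrm{Var}_h(Y_{h+1}-V_{h+1}^\pi)$.*

*Proof.* Drop the superscript $\pi$ and the index $j_h$. Let $\Delta_h=U_h-r(j_h)-PU_{h+1}$. Since $r(j_h)+PU_{h+1}\le(H-h)/H$, the truncation in $\mathcal B_h$ cannot increase $|\Delta_h|$. By (8),
$$|\Delta_h|\le b(U_{h+1})+b(Y_{h+1})+|(\widehat P-P)(U_{h+1}-Y_{h+1})|.$$
For every vector $F$ with $|F|\le2$, the second part of (8) gives
$$\mathrm{sd}_{\widehat P}(F)\le\mathrm{sd}_P(F)+4\alpha\sqrt S,\qquad|(\widehat P-P)F|\le2\alpha\sqrt S\,\mathrm{sd}_P(F)+4\alpha^2S.$$
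The first bound is the triangle inequality for $\|\widehat P^{1/2}(F-PF)\|_2$. For the second, apply the identity $\widehat P-P=2P^{1/2}(\widehat P^{1/2}-P^{1/2})+(\widehat P^{1/2}-P^{1/2})^2$ to $F-PF$. Consequently,
$$|\Delta_h|\le C\Big[\alpha\,\mathrm{sd}_h(V_{h+1})+\alpha\sqrt S\big(\mathrm{sd}_h(U_{h+1}-V_{h+1})+\mathrm{sd}_h(Y_{h+1}-V_{h+1})\big)+\alpha^2S\Big].\tag{11}$$

Let $\tau$ be the first index with $\sum_{t\le h<\tau}1/n_{j_h}\ge1$, or $H$ if there is none. Then $\Pr(\tau<H)\le w$ and $\mathbb E_\pi\sum_{t\le h<\tau}\alpha_{j_h}^2\le18\iota w$. Put $Z=\mathbb E_\pi\sum_{t\le h<\tau}|\Delta_h|$. By (10) with $F=U-V$, the stopped variance sum of $U-V$ is at most $4w+4Z$. Summing (11) and applying Cauchy–Schwarz gives
$$Z\le C\Big[\sqrt{\iota w}+\sqrt{S\iota w\,(w+Z+\mathcal V_t)}+S\iota w\Big].$$
The term $C\sqrt{S\iota wZ}$ is at most $Z/2+C^2S\iota w/2$, so $Z$ satisfies the claimed bound. Telescoping $U-V$ up to $\tau$ gives $e_t\le Z+2w$. ∎

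**Lemma 4.** *If each played policy $\pi^k$ is deterministic and $w_k=w(\pi^k)$, then*
$$\sum_k\mathbb Ew_k\le4SA\iota,\qquad\sum_k\mathbb E\sqrt{\iota w_k}\le2\iota\sqrt{SAK}.$$

*Proof.* Use $n_j\ge(1+N_k(j))/2$, $\min\{1,x\}\le2\log(1+x)$, and $1+\sum_jx_j\le\prod_j(1+x_j)$ for nonnegative arguments. On every realized trajectory,
$$\min\Big\{1,\sum_h\frac1{n_{j_h}}\Big\}\le4\sum_j\log\frac{1+N_{k+1}(j)}{1+N_k(j)}.$$
The sum over $k$ is at most $4SA\log(1+HK)$. Taking expectations proves the first claim, and Cauchy–Schwarz gives the second. ∎

### B.3 Proof of Theorem 2

Suppose first that $A^m>SA$. On $\mathcal E_k$, (9) bounds the regret of episode $k$ by $e_0(\pi^k)$. Apply Lemma 3 with $Y_h=0$, for which $\mathcal V_0\le1$. Lemma 4 then bounds the total by $C(\iota S\sqrt{AK}+\iota^2S^2A)$.

Now suppose $A^m\le SA$.

**The first $m+1$ steps.** We combine trajectory trees (Kearns et al., 1999) with exponential weights under side observations (Auer et al., 2002; Alon et al., 2017).

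For the analysis, draw a fresh table $\omega_k$ before each episode, independently of $f_k$. It holds an initial state and an independent next state for every $(h,s,a)$ with $h<m$. Each $f\in\Pi_{\rm stat}$ traces a path $s_0,\dots,s_m$ through this table. Define its payoff by
$$X_k(f)=\sum_{h<m}r(s_h,f(s_h))+\bar Q_m(s_m,f(s_m))\in[-1,1].$$
Group the mappings by their first $m$ actions in $\omega_k$. There are at most $A^m$ groups. The observed trajectory identifies the group of $f_k$, namely
$$G_k=\{f:f(s_h)=a_h\text{ for all }h<m\}.$$
Because the learner knows $r$ and $\bar Q_m$, it can compute $X_k(f)$ for every $f\in G_k$.

The learner draws $f_k$ from $p_k(f)\propto\exp(-\eta\sum_{k'<k}\widehat L_{k'}(f))$, where
$$\widehat L_k(f)=\frac{1-X_k(f)}2\cdot\frac{\mathbf 1\{f\in G_k\}}{p_k(G_k)},\qquad\eta=\sqrt{\frac{2S\log A}{KA^m}}.$$
Given the past and $\omega_k$, this estimate is unbiased for $(1-X_k(f))/2$, and $\mathbb E\langle p_k,\widehat L_k^2\rangle\le A^m$. For nonnegative losses, exponential weights over $A^S$ mappings satisfy
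$$\sum_k\big(\langle p_k,\widehat L_k\rangle-\widehat L_k(f^\star)\big)\le\frac{S\log A}\eta+\frac\eta2\sum_k\langle p_k,\widehat L_k^2\rangle.$$
Therefore
$$\sum_k\mathbb E[X_k(f^\star)-X_k(f_k)]\le2\sqrt{2KA^mS\log A}.\tag{12}$$

On $\mathcal E_k$, (9) shows that the mean of $X_k(f^\star)$ given the past is at least $J(f^\star)$. The mean of $X_k(f_k)$ given the past and $f_k$ is $J(\pi^k)+e_m(\pi^k)$. It remains to bound $e_m=e_m(\pi^k)$ on $\mathcal E_k$.

**The remaining steps.** Take $Y_h=V_h^\star$ and $F_h=V_h^\star-V_h^{\pi^k}\in[0,2]$. The differences $F_h-P_{j_h}F_{h+1}$ are nonnegative by Bellman optimality. Also $U^{\pi^k}_{m+1}=\bar U_{m+1}\ge V^\star_{m+1}$. Thus (10) with $\tau=H$ gives
$$\mathcal V_{m+1}\le4\,\mathbb EF_{m+1}\le4e_{m+1},\qquad\mathcal V_m\le\mathbb EF_{m+1}^2+\mathcal V_{m+1}\le6e_{m+1}.$$
Apply Lemma 3 at $t=m+1$ and absorb the term $\sqrt{S\iota w_ke_{m+1}}$ as before. This gives $e_{m+1}\le C(\sqrt{\iota w_k}+S\iota w_k)$. Applying the lemma at $t=m$ then gives a bound of the same form for $e_m$.

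By Lemma 4, these errors total at most $C(\iota\sqrt{SAK}+\iota^2S^2A)$. Adding (12) proves the theorem. ∎

### B.4 Proof of Theorem 4

Work on $\mathcal E_k$ and write $\gamma=1/(SH)$. By (9), $\widehat J(f_k)\ge J(f^\star)$ and $\widehat J(\pi_k^+)\ge J(\pi^{\rm sw})$.

**Case 1: (2) holds.** The learner plays $\pi_k^+$. Lemma 3 with $Y_h=0$ gives
$$J(f^\star)-J(\pi_k^+)\le e_0(\pi_k^+)-\gamma\le C\big(\sqrt{S\iota w_k}+S\iota w_k\big)-\gamma\le CHS^2\iota w_k.$$
The last step uses $C\sqrt x-\gamma\le C^2x/(4\gamma)$.

**Case 2: (2) fails.** The learner plays $f_k$. Put $e=\widehat J(f_k)-J(f_k)$, which is nonnegative and bounds the regret of the episode.

Fix $h<H$. Following $f_k$ before step $h$ and then switching to the best stationary mapping from $s_h$ is a one-switch policy. Hence
$$\mathbb E_{f_k}\big[\bar V_h(s_h)-V_h^{f_k}(s_h)\big]\le J(\pi^{\rm sw})-J(f_k)\le\widehat J(\pi_k^+)-J(f_k)\le\gamma+e.$$
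Since $0\le\bar V_h-V_h^{f_k}\le2$, the choice $Y_h=\bar V_h$ gives $\mathcal V_0\le2H(\gamma+e)$. Lemma 3 yields
$$e\le C\Big(\sqrt{\iota w_k(3+2SHe)}+S\iota w_k\Big),$$
and therefore $e\le C(\sqrt{\iota w_k}+HS\iota w_k)$.

In both cases the regret of episode $k$ is at most $C(\sqrt{\iota w_k}+HS^2\iota w_k)$. Summing with Lemma 4 and restoring the scale $R$ completes the proof. ∎
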